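# Uniform Inference in Boundary Discontinuity Designs: Necessary and Sufficient Bandwidth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, Titiunik and Yu proposed a confidence band for the treatment effect curve along the assignment boundary of a multi-score regression discontinuity design. Their coverage theorem requires four conditional moments and an effective sample size that grows like a power of $n$. We determine exactly when this band is valid. Consider a $d$-dimensional score, local polynomials of order $p$, and bandwidths $h\to0$ with $nh^d/\log(1/h)\to\infty$. Under $2+v$ conditional moments, for any $v>0$, coverage converges uniformly to the nominal level if and only if $nh^d/\log^{\max\{3,1+2/v\}}(1/h)\to\infty$ and $nh^{d+2p+2}\log(1/h)\to0$. Otherwise coverage can be arbitrarily close to zero. The characterization extends to moments barely above the second, and the boundary need not be rectifiable.

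## 1 Introduction

This paper concerns uniform inference in boundary discontinuity designs. Each unit has a score $X_i\in\mathbb R^d$ and is treated when the score falls on one side of a known boundary $\mathcal B$. The parameter of interest is the *Boundary Average Treatment Effect Curve* (BATEC),
$$\tau(x)=\mathbb E[Y_i(1)-Y_i(0)\mid X_i=x],\qquad x\in\mathcal B .$$

Cattaneo, Titiunik and Yu (2025, henceforth CTY) estimate $\tau$ by local polynomial regression on each side of $\mathcal B$. They studentize with the Eicker–White standard error and simulate a critical value. Their main inference result is Theorem 3(ii), stated for $d=2$ and extended to all $d$ in their supplement. It gives asymptotically exact simultaneous coverage when the outcomes have $2+v$ bounded conditional moments, $v\ge2$, and
$$\frac{n^{v/(2+v)}h^d}{(\log n)^9}\to\infty,\qquad nh^{d+2p+2}\log n\to0. \tag{1}$$

The first condition makes the effective sample size $nh^d$ exceed $n^{2/(2+v)}$, so that no observation dominates any local fit. The band does not need this protection. An extreme observation moves the estimate, but it also inflates the standard error at the same location.

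The paper has three contributions, all for the unmodified CTY band. First, we lower the moment requirement to any $v>0$ and replace the first condition in (1) by
$$\frac{nh^d}{\log^{\max\{3,\,1+2/v\}}(1/h)}\to\infty. \tag{2}$$
Second, we show that (2) and undersmoothing are necessary, for every design and kernel that we allow. Third, we extend the characterization beyond power moments. For polynomial bandwidths that undersmooth, a conditional bound on the error moment $\mathbb E[\varepsilon^2\log^a(e+|\varepsilon|)]$ guarantees uniform validity exactly when $a>1$.

### 1.1 Organization and Related Literature

Section 2 describes the model and the band.

Section 3 states the main results. CTY build on the coupling of Chernozhukov, Chetverikov and Kato (2014). Their supplement has a variant with $(\log n)^3$ in (1) under further regularity, but it keeps the factor $n^{v/(2+v)}$. Chernozhukov, Chetverikov, Kato and Koike (2026) obtained sharp Gaussian approximations for bounded summands, and Imai (2026) applied their bounds to studentized empirical processes. That application needs four moments, and with finitely many moments it still forces $nh^d$ to grow polynomially.

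The exponent in (2) matches the moderate deviation range of Jing, Shao and Wang (2003) for one self-normalized sum. The closest multivariate results are those of Chernozhukov and Chetverikov (2026) and Wu, Guo and Zhou (2026), for maxima of finitely many such sums. Under finite moments, both reach the scalar range when correlations are bounded away from one. Without that gap, Chernozhukov and Chetverikov show that a third envelope moment requires the sample size to dominate the *seventh* power of the log-dimension, and that this is sharp in general. A confidence band has no correlation gap. We show that the third power is nevertheless correct here, with a continuum of points, fitted residuals and an estimated critical value.

Section 4 treats the largest effect along the boundary, and Section 5 lists open questions.

The appendix contains the proofs. Its main geometric input is that local polynomial weights reproduce linear functions. This limits how many nearly identical statistics can cluster, whatever the shape of $\mathcal B$. Several devices are borrowed:

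- Deleting large observations by Cauchy–Schwarz, and tilting by a linear-quadratic statistic, come from self-normalized theory (Jing, Shao and Wang, 2003; see also Wu, Guo and Zhou, 2026).
- Declumping follows Arratia, Goldstein and Gordon (1989).
- The counterexamples use the skewness effect studied by Wang (2005) and Fan, Hall and Yao (2007), and the rare-outcome idea of Bahadur and Savage (1956).

### 1.2 Notation

Throughout,
$$N=nh^d,\qquad \ell=\log(1/h),\qquad \kappa=\sqrt{N/\ell}.$$
We consider deterministic bandwidths with $h\to0$ and $\kappa\to\infty$, the range in which CTY study their estimator. The Euclidean norm is $|\cdot|$, the coordinatewise product is $\odot$, and $\bar\Phi$ is the standard normal tail. The symbols $\mathbb P^*$ and $\mathbb E^*$ condition on the data. We set $0/0=0$.

## 2 Setup

The vectors $(Y_i(0),Y_i(1),X_i)$, $i\le n$, are i.i.d. The support $\mathcal X$ of $X_i$ is partitioned into Borel sets $\mathcal A_0$ and $\mathcal A_1$. Let $\mu_t(x)=\mathbb E[Y_i(t)\mid X_i=x]$ and $\varepsilon_i(t)=Y_i(t)-\mu_t(X_i)$. When $X_i\in\mathcal A_t$, we observe $Y_i=Y_i(t)$ and write $\varepsilon_i=\varepsilon_i(t)$. Fix $d\ge2$, $p\ge1$ and $\alpha\in(0,1)$.

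**Assumption 1 (Design, Boundary and Kernel).**

(i) $\mathcal X$ is compact, and $X_i$ has a density bounded above and away from zero on $\mathcal X$.

(ii) $\mathcal B$ is a compact subset of the common boundary of $\mathcal A_0$ and $\mathcal A_1$, with positive Hausdorff dimension.

(iii) $K=L\cdot\mathbb 1_{[-1,1]^d}$, where $L\ge0$ is bounded and Lipschitz.

(iv) $\liminf_{h\downarrow0}\inf_{x\in\mathcal B}\int K(z)\mathbb 1(x+hz\in\mathcal A_t)\,dz>0$ for $t=0,1$.

After rescaling $h$, part (iii) includes both kernel classes of CTY. Part (iv) follows from their requirement that each side receive kernel mass. Rectifiability and finite surface measure are not needed.

**Assumption 2 (Outcomes).** For a constant $M$ and $t=0,1$:

(i) $\mu_t$ has a $C^{p+1}$ extension to $\mathbb R^d$ whose derivatives of order $p+1$ are bounded by $M$.

(ii) $\mathbb E[|\varepsilon_i(t)|\mid X_i=x]\ge1/M$ and $\mathbb E[\varepsilon_i(t)^2\mid X_i=x]\le M$ for all $x$.

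The conditional law of the outcomes may change with $n$. CTY's outcome conditions imply Assumption 2, by a smooth cutoff for (i) and Hölder's inequality for (ii).

For each $x\in\mathcal B$ and each side, fit a polynomial of degree $p$ by least squares with weights $K((X_i-x)/h)$. The difference of the two fitted values at $x$ is $\hat\tau(x)=\sum_iw_i(x)Y_i$. Let $\hat\varepsilon_i(x)$ be the residuals of these fits, and let $z_i$ be independent standard normals, independent of the data. Put
$$\hat\Omega_x=\sum_iw_i(x)^2\hat\varepsilon_i(x)^2,\qquad \hat T(x)=\frac{\hat\tau(x)-\tau(x)}{\hat\Omega_x^{1/2}},\qquad \hat Z(x)=\frac{\sum_iw_i(x)\hat\varepsilon_i(x)z_i}{\hat\Omega_x^{1/2}}.$$
The CTY band is $\hat I_\alpha(x)=[\hat\tau(x)\pm\hat q\,\hat\Omega_x^{1/2}]$, where $\hat q=\inf\{c>0:\mathbb P^*[\sup_{\mathcal B}|\hat Z|\ge c]\le\alpha\}$. Its coverage is
$$\mathrm{Cov}_n=\mathbb P\big[\tau(x)\in\hat I_\alpha(x)\text{ for all }x\in\mathcal B\big].$$

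## 3 Boundary Average Treatment Effect Curve

### 3.1 Uncertainty Quantification

The first result controls the tails through the Lindeberg-type quantity
$$\Delta_n=N\max_t\sup_x\mathbb E\Big[\min\Big\{\frac{|\varepsilon_i(t)|}{\kappa},\frac{|\varepsilon_i(t)|^3}{\kappa^3}\Big\}\,\Big|\,X_i=x\Big].$$

**Theorem 1 (Confidence Bands).** Suppose Assumptions 1 and 2 hold. If $\Delta_n\to0$ and $Nh^{2p+2}\ell\to0$, then $\mathrm{Cov}_n\to1-\alpha$.

With bounded third moments, $\Delta_n=O(\sqrt{\ell^3/N})$. Theorem 1 therefore contains Theorem 3(ii) of CTY and also permits, for example, $N=\log^4n$.

For the converse, let $g:[0,\infty)\to(0,\infty)$ be nondecreasing, with $g(s)/(1+s)$ monotone. Let $\mathcal P(g,M)$ be the set of conditional outcome laws that satisfy Assumption 2 and
$$\mathbb E[\varepsilon_i(t)^2g(|\varepsilon_i(t)|)\mid X_i=x]\le M\quad\text{for all }x,t.$$

**Theorem 2 (Exact Bandwidth Range).** Suppose Assumption 1 holds. The following are equivalent.

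(i) For every $M$, $\mathrm{Cov}_n\to1-\alpha$ uniformly over $\mathcal P(g,M)$.

(ii) $\min\{\kappa,g(\kappa)\}/\ell\to\infty$ and $Nh^{2p+2}\ell\to0$.

If (ii) fails, then for every $\varrho>0$ there is an $M$ with $\liminf_n\inf_{\mathcal P(g,M)}\mathrm{Cov}_n\le\varrho$.

Taking $g(s)=(1+s)^v$ gives (2). Moments beyond the third do not enlarge the range. When $N=O(\ell^3)$, failure can occur even for a single distribution with binary outcomes; see the remark ending the appendix.

### 3.2 Implementation

No change to the procedure is needed. Robust bias correction (Calonico, Cattaneo and Titiunik, 2014) uses $h\asymp n^{-1/(2p+2+d)}$ with a fit of order $p+1$. The bias condition then holds if $\mu_t\in C^{p+2}$.

At this bandwidth the CTY theorem needs $v\ge2$ and $v>d/(p+1)$. Theorem 2 allows every $v>0$ in every dimension. With $g(s)=\log^a(e^a+s)$, it gives uniform validity if and only if $a>1$.

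## 4 Largest Boundary Average Treatment Effect

CTY project their band to obtain an interval for $\sup_{\mathcal B}\tau$. That interval covers whenever the band does, which proves the following extension of their Theorem 6.

**Corollary 3 (Largest Effect).** Under the conditions of Theorem 1, the interval
$$\Big[\sup_{\mathcal B}\big(\hat\tau(x)-\hat q\,\hat\Omega_x^{1/2}\big),\ \sup_{\mathcal B}\big(\hat\tau(x)+\hat q\,\hat\Omega_x^{1/2}\big)\Big]$$
contains $\sup_{\mathcal B}\tau$ with probability at least $1-\alpha+o(1)$.

## 5 Extensions and Future Research

Necessity in Theorem 2 concerns classes of distributions. Special error laws, such as symmetric ones, may tolerate smaller bandwidths. We have not treated imperfect compliance, data-dependent bandwidths, or rates for the coverage error.

# Appendix

## A.1 Notation and Definitions

We condition on the scores. Given numbers $s_i\asymp1$, chosen later, let $\|f\|^2=\sum_is_i^2f_i^2$ and
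$$\sigma(x)=\|w(x)\|,\quad a(x)=\frac{w(x)}{\sigma(x)},\quad \rho(x,x')=\|a(x)-a(x')\|,$$
$$Z(x)=\sum_ia_i(x)s_iz_i,\qquad \hat V(x)=|a(x)\odot\hat\varepsilon(x)|.$$

A *window* is an axis-parallel cube $Q$ of side $5h$ that meets $\mathcal B$. Inside a window we put the origin at its center and use $h$ as the unit of length. Points $x$ then range over $\mathcal B\cap Q$, and sums range over $I=\{i:|X_i|_\infty\le4\}$. Write $U(x_0,r)$ for the closed $\rho$-ball in $\mathcal B\cap Q$.

Let $r_p$ be the vector of monomials of degree at most $p$, and put
$$K_i(x)=K(X_i-x),\quad \phi_i=\big(\mathbb 1_{\mathcal A_0}(X_i)r_p(X_i),\ \mathbb 1_{\mathcal A_1}(X_i)r_p(X_i)\big),\quad \psi(x)=(-r_p(x),r_p(x)).$$
With $\Gamma_x=N^{-1}\sum_iK_i(x)\phi_i\phi_i^\top$ and $\gamma(x)=\Gamma_x^{-1}\psi(x)/(\sqrt N\sigma(x))$,
$$a_i(x)=N^{-1/2}K_i(x)\phi_i^\top\gamma(x),\qquad \sum_ia_i(x)\phi_i=\psi(x)/\sigma(x). \tag{3}$$
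If $y_i$ equals $Y_i$ minus a fixed polynomial of degree $p$ on each side, then
$$\hat\varepsilon_i(x)=y_i-\phi_i^\top\hat b(x),\qquad \hat b(x)=\Gamma_x^{-1}N^{-1}\sum_iK_i(x)\phi_iy_i.$$

Consider the indicators of axis-parallel boxes in $[-4,4]^d$, and the products of $K_i(x)$ or $K_i(x)K_i(x')$ with a side indicator and a monomial of degree at most $4p$. Let $\mathcal E_n$ be the event that, in every window, the sum of each such function divided by $N$ is within $C/\kappa$ of its unconditional expectation.

These functions are bounded, have variances $O(h^d)$, and have uniform $L_2$ covering numbers at most $(C/h\epsilon)^C$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) bounds the expected maximal deviation of the sums by $C(\sqrt{N\ell}+\ell)$. Talagrand's inequality (Giné and Nickl, 2016, Section 3.3) then gives $\mathbb P[\mathcal E_n]\to1$.

All statements below hold for large $n$, uniformly over scores in $\mathcal E_n$, windows, and levels $u\asymp\sqrt\ell$. Constants $c,C$ may change between lines. We write
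$$\Psi=u^{-1}e^{-u^2/2}.$$

We use three standard facts.

**Maximal inequalities.** A set $\mathcal F\subset\mathbb R^I$ is *Euclidean with envelope $e$* if $|f_i|\le e_i$ on $\mathcal F$ and, for every vector $y$ and $\epsilon\in(0,1]$, the set $\mathcal F\odot y$ is covered by $(C/\epsilon)^C$ balls of radius $\epsilon|e\odot y|$. This property holds for indicators of boxes and is preserved by sums and products (Pollard, 1990, Sections 4–5).

For independent centered $\zeta_i$, let $W=\sup_{\mathcal F}|\sum f_i\zeta_i|$ and $\nu^2=\sum e_i^2\mathbb E\zeta_i^2$. Then
$$\mathbb EW\le C\nu,\qquad\text{and}\qquad \mathbb Ee^{\lambda W}\le Ce^{C\lambda^2\nu^2}\ \text{ if }\max_i\lambda e_i|\zeta_i|\le1. \tag{4}$$
The first bound is in Pollard (1990, Section 7). The second follows because the martingale differences of $W$ are bounded by $e_i(|\zeta_i|+\mathbb E|\zeta_i|)$ (Yurinskii, 1974).

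**Gaussian concentration.** If $W$ is the supremum of the absolute value of a centered Gaussian process, then $\mathbb Ee^{\lambda W}\le Ce^{C\lambda^2(\mathbb EW)^2}$.

**Tilting.** Let $R$ be a sum of independent variables. Suppose that, under the law tilted by $e^{uR}$, its variance is at least $c$ and the third absolute central moments sum to $O(1/u)$. The Berry–Esseen theorem gives tilted mass $O(1/u)$ to every interval of length $1/u$. Summing over intervals,
$$\mathbb P[R>y]\le Cu^{-1}e^{-uy}\,\mathbb Ee^{uR}\qquad\text{for all }y. \tag{5}$$

## A.2 Preliminary Lemmas

These lemmas use only Assumption 1.

**Lemma 1 (Weights).**

(a) $|I|\asymp N$ and $\sigma(x)\asymp N^{-1/2}$. The eigenvalues of $\Gamma_x$ and $\sum_ia_i(x)^2\phi_i\phi_i^\top$ lie in $[c,C]$. The set $\{a(x)\}$ is Euclidean with envelope $CN^{-1/2}$.

(b) $|\Gamma_x-\Gamma_{x'}|+\rho(x,x')^2\le C(|x-x'|+1/\kappa)$. Also $\rho(x,x')\ge c|x-x'|$ and $\|a(x)+a(x')\|\ge c$.

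(c) Let $r\ge\kappa^{-1/2}$ and $U=U(x_0,r)$. Then $\{a(x)-a(x_0):x\in U\}$ is Euclidean with an envelope $e$ satisfying $|e|\le Cr$ and $e_i\le CN^{-1/2}$. Hence an $\epsilon r$-separated subset of $U$ has at most $(C/\epsilon)^C$ points. On $U$, the nonzero values of $a_i(x)$ lie in an interval of length $CrN^{-1/2}$, and those of $K_i(x)$ in an interval of length $Cr$.

**Lemma 2 (Gaussian Maxima).** Let $G$ be a centered Gaussian process with unit variances on a set $U\ni x_0$.

(a) Put $\mathsf w=u\,\mathbb E\sup_U|G_x-G_{x_0}|$. For $\lambda\ge1$ and $\eta\in[0,1]$,
$$\mathbb P[\sup_UG>u,\ G_{x_0}\le u-\eta/u]\le C\Psi e^{-\lambda\eta+C\lambda^2\mathsf w^2}.$$
In particular, $\mathbb P[\sup_U|G|>u]\le C\Psi e^{C\mathsf w^2}$.

(b) If $U$ is finite, $\mathbb P[\max_UG>y]/\bar\Phi(y)$ is nondecreasing in $y$.

**Lemma 3 (Multiplier Increments).** In the setting of Lemma 1(c), let $x'\in U'\subset U$ and $y=y'+y''$. With suprema and infimum over $x\in U'$,
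$$\mathbb E^*\sup|\hat Z(x)-\hat Z(x')|\le\frac{C}{\inf\hat V}\Big\{|e\odot y'|+r|\hat b(x')|+\sup|\hat b(x)-\hat b(x')|+\sum_i|y_i''|\sup|a_i(x)-a_i(x')|\Big\}.$$

## A.3 Local Approximation

Assume the conditions of Theorem 1. Let $\delta=\Delta_n^{1/4}$, $O=\{i\in I:|\varepsilon_i|>\delta\kappa\}$ and $k=|O|$.

Let $\varepsilon_i'=\varepsilon_i$ when $|\varepsilon_i|\le\delta\kappa$. Otherwise draw $\varepsilon_i'$ independently from the law of $\varepsilon_i$ given $|\varepsilon_i|\le\delta\kappa$. Put
$$\xi_i=\varepsilon_i'-\mathbb E\varepsilon_i',\qquad s_i^2=\mathbb E\xi_i^2,\qquad \theta_i=\varepsilon_i-\varepsilon_i'.$$
Then $\xi$ is independent of $(O,(\varepsilon_i)_{i\in O})$, and $|\theta_i|\le2|\varepsilon_i|\mathbb 1(i\in O)$.

Subtracting the Taylor polynomials of $\mu_0,\mu_1$ at the window's center leaves $y_i=\xi_i+\beta_i+\theta_i$, with $\beta_i$ nonrandom. Define
$$S(x)=\sum_ia_i(x)\xi_i,\qquad V(x)=|a(x)\odot\xi|,\qquad W_2=\sup_{x,x'}\Big|\sum_ia_i(x)a_i(x')(\xi_i^2-s_i^2)\Big|.$$
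For a large constant $C_0$, let $\mathcal G$ be the event that $W_2\le1/4$ and, for all $x$,
$$\Big|N^{-1}\sum_iK_i(x)\phi_i\xi_i\Big|+\Big|\sum_ia_i(x)^2\phi_i\xi_i\Big|\le \frac{C_0u}{\sqrt N}.$$

**Lemma 4 (Truncation).**

(a) Uniformly in $i$, we have $s_i\asymp1$, $|\xi_i|=o(\sqrt N/u)$, $\mathbb E|\xi_i|^3=o(\sqrt N/u^3)$ and $\beta_i=o(1/(u\sqrt N))$. In particular $u^3=o(\sqrt N)$, that is, $1/\kappa=o(u^{-2})$.

(b) For every fixed $A>0$,
$$\mathbb E\Big[\mathbb 1(k\ge1)\prod_{i\in O}A\big(1+|\varepsilon_i|/\kappa\big)\big(1+|\varepsilon_i|/\kappa^2\big)\Big]\to0.$$

(c) $\mathbb EW_2=o(u^{-2})$ and $\mathbb P[\mathcal G^c]+\mathbb P[k>u^2]=o(\Psi)$.

**Lemma 5 (Large Observations).** On $\mathcal G\cap\{k\le u^2\}$, the following hold at every $x$.

(a) $\hat V\ge c(1+|\hat b|)$.

(b) If $|\hat T|>u$, then $|S|>(u-2(k+1)/u)V$.

(c) If $k=0$, then $|\hat b|+\max_i|\hat\varepsilon_i-\xi_i|=o(u^{-2})$ and $\hat T=(S+o(1/u))/(V+o(u^{-2}))$.

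**Lemma 6 (Discretization).** Fix $\eta\in(0,1]$ and let $U=U(x_0,\eta^2/u)$. For all $t\ge0$,
$$\mathbb P[S>(u-t/u)V\text{ somewhere on }U]\le C\Psi e^t.$$
Each of the following events has probability at most $C\Psi e^{-1/\eta}$:

- $S>(u-\eta/u)V$ somewhere on $U$, and $S(x_0)\le u-3\eta/u$;
- $S(x_0)\le(u+\eta/u)V(x_0)$, and $S(x_0)>u+3\eta/u$.

The constant $C$ does not depend on $\eta$, and the same bounds hold for $-S$.

**Theorem A (Relative Approximation).** Let $D$ be a nonempty Borel subset of $\mathcal B\cap Q$, and let $p_D=\mathbb P[\sup_D|Z|>u]$. Uniformly in $D$,
$$\mathbb P[\sup_D|\hat T|>u]=(1+o(1))p_D,\qquad \mathbb E\big|\mathbb P^*[\sup_D|\hat Z|>u]-p_D\big|=o(p_D).$$

The second conclusion is in mean, so it allows the covariance estimator to fail in some windows.

## A.4 Proofs

### Proof of Lemma 1

(a) By Assumption 1(iv), $K(\cdot-x)\ge c$ on a subset of $\mathcal A_t$ of volume at least $c$. Among polynomials $P$ of degree at most $2p$ with unit coefficient norm, the volume of $\{|P|\le\epsilon\}\cap[-4,4]^d$ tends to zero uniformly as $\epsilon\downarrow0$. This follows from compactness, since zero sets of nonzero polynomials are null. Thus, on $\mathcal E_n$,
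$$N^{-1}\sum_{X_i\in\mathcal A_t}K_i(x)^2P(X_i)^2\ge c.$$
This gives the lower bounds for $|I|$, $\Gamma_x$ and $\sigma$. The upper bounds follow from $|I|\le CN$. Both halves of $\gamma(x)$ therefore have norm of order one. Taking $P$ to be a product of two polynomials of degree $p$ handles $\sum a_i^2\phi_i\phi_i^\top$.

Write $a_i(x)=\chi_i(x)f_i(x)$, where
$$\chi_i(x)=\mathbb 1(|X_i-x|_\infty\le1),\qquad f_i(x)=N^{-1/2}L(X_i-x)\phi_i^\top\gamma(x).$$
The factor $f_i$ is $CN^{-1/2}$-Lipschitz in the bounded parameter $(x,\gamma(x))$. This proves the Euclidean property.

(b) Counting scores in boxes gives $N^{-1}\sum|K_i(x)-K_i(x')|\le C(|x-x'|+1/\kappa)$. The same bound follows in turn for the increments of $\Gamma_x$, $N\sigma(x)^2$ and $\gamma(x)$, and for $\rho^2$.

By (3) and Cauchy–Schwarz,
$$\Big|\frac{\psi(x)}{\sqrt N\sigma(x)}\pm\frac{\psi(x')}{\sqrt N\sigma(x')}\Big|\le C\|a(x)\pm a(x')\|.$$
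Since $\psi(x)$ contains the entries $1,x_1,\dots,x_d$, both lower bounds follow.

(c) We may assume $r\le2$. On $U$, the preceding bounds give $|x-x_0|\le C_1r$ and $|\gamma(x)-\gamma(x_0)|\le Cr$. This proves the statement about intervals. Next,
$$a_i(x)-a_i(x_0)=\chi_i(x)\{f_i(x)-f_i(x_0)\}+\{\chi_i(x)-\chi_i(x_0)\}f_i(x_0).$$
So the increments are Euclidean with envelope $e_i=CrN^{-1/2}+|f_i(x_0)|\mathbb 1(i\in H)$, where $H=\{i:\chi_i\text{ is not constant on }U\}$. The same identity gives
$$\sum_i|\chi_i(x)-\chi_i(x_0)|f_i(x_0)^2\le Cr^2,\qquad x\in U. \tag{6}$$

It remains to show $\sum_Hf_i(x_0)^2\le Cr^2$, which is immediate unless $C_1r<1/2$. Call coordinate $l$ critical for $i$ if $\big||X_{il}-x_{0l}|-1\big|\le C_1r$. Every $i\in H$ has a critical coordinate.

Indices with two critical coordinates lie in boundedly many boxes of volume $O(r^2)$. They contribute $O(r^2+1/\kappa)=O(r^2)$.

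For every other $i\in H$, the function $\chi_i$ on $U$ is a monotone function of one coordinate. Choose a point of $U$ where it differs from $\chi_i(x_0)$. Among these finitely many points, keep one maximizer and one minimizer of each coordinate. By monotonicity, each such $i$ is counted in (6) at one of these $2d$ points. ∎

### Proof of Lemma 2

(a) Write $G_x=r_xG_{x_0}+R_x$, with $R$ independent of $G_{x_0}$. If some $r_x<0$, then $\mathsf w\ge u$ and the bound is trivial.

Otherwise $G_x\le G_{x_0}^++W/u$, where $W=u\sup|R_x|$. Jensen's inequality gives $\mathbb EW\le\mathsf w$. Conditioning on $G_{x_0}=u-t/u$ bounds the probability by
$$\Psi\int_\eta^{u^2}e^t\,\mathbb P[W>t]\,dt+\mathbb P[W>u^2].$$
Now use $\mathbb P[W>t]\le Ce^{-2\lambda t+C\lambda^2\mathsf w^2}$.

(b) This is known; see Chernozhukov, Chetverikov and Kato (2015). After removing duplicates, the density of the maximum is the normal density times $\sum_x\mathbb P[\max G\le y\mid G_x=y]$. Each term is nondecreasing in $y$, because correlations are at most one. ∎

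### Proof of Lemma 3

Let $v(x)=a(x)\odot\hat\varepsilon(x)$, so that $\hat Z=v^\top z/|v|$. We have $\big||v(x)|-|v(x')|\big|\le C\,\mathbb E^*|(v(x)-v(x'))^\top z|$. The left side of the lemma is therefore at most $C\,\mathbb E^*\sup|(v(x)-v(x'))^\top z|/\inf\hat V$. Moreover,
$$v_i(x)-v_i(x')=\{a_i(x)-a_i(x')\}\{y_i'+y_i''-\phi_i^\top\hat b(x')\}-a_i(x)\phi_i^\top\{\hat b(x)-\hat b(x')\}.$$
Bound the $y''$ term by the triangle inequality and the others by (4). ∎

### Proof of Lemma 4

For $s>\delta$ we have $1+s\le2\delta^{-3}\min\{s,s^3\}$. Hence
$$\mathbb E[(1+|\varepsilon_i|/\kappa)\mathbb 1(i\in O)]\le2\delta/N. \tag{7}$$
It follows that $\mathbb E\varepsilon_i'=O(\delta/\sqrt{N\ell})$ and $\mathbb E|\xi_i|\ge c$. Also $|\xi_i|\le2\delta\kappa$ and $\mathbb E|\xi_i|^3\le C\Delta_n\kappa^3/N$. The Taylor remainder is $O(h^{p+1})=o(1/\sqrt{N\ell})$. This proves (a), whose last claim uses $\mathbb E|\xi_i|^3\ge c$.

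By independence and (7), the expectation in (b) is at most $\exp\{CA(\delta+N/\kappa^3)\}-1$. This tends to zero because $N/\kappa^3=\ell/\kappa$. Taking $A=e$ gives $\mathbb P[k>u^2]=o(e^{-u^2})$.

For $W_2$, apply (4) with envelope $C/N$, for which $\nu^2\le CN^{-1}\max\mathbb E\xi_i^4=o(u^{-4})$, and take $\lambda=4u^2$. For the other sums defining $\mathcal G$, use $\nu^2\le C/N$ and $\lambda=u\sqrt N$. With $C_0$ large, Markov's inequality gives $\mathbb P[\mathcal G^c]\le Ce^{-u^2}$. ∎

### Proof of Lemma 5

Write $\hat V^2=A^2+A_O^2$, separating the terms outside and inside $O$. Deleting $O$ changes $V^2$ by $o(k/u^2)$. It changes $\sum a_i^2\phi_i\xi_i$ by $O(u/\sqrt N)$, and $\sum a_i^2\phi_i\phi_i^\top$ by $o(1)$. Therefore
$$\sum_{i\notin O}a_i^2(\xi_i-\phi_i^\top\hat b)^2\ge V^2-o\Big(\frac k{u^2}\Big)-\frac{Cu|\hat b|}{\sqrt N}+2c|\hat b|^2\ge V^2-o\Big(\frac{k+1}{u^2}\Big)+c|\hat b|^2.$$
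The square root of the left side differs from $A$ by $O(\max|\beta_i|)=o(u^{-2})$. This proves (a), and also $A\ge V\{1-o((k+1)/u^2)\}$.

Polynomial reproduction gives $\hat T\hat V=\sum a_iy_i+o(1/u)$. Substitute $y_i=\hat\varepsilon_i+\phi_i^\top\hat b$ for $i\in O$. With $S'=|S|+o((k+1)/u)$,
$$|\hat T|\hat V\le S'+\sqrt kA_O+Ck|\hat b|/\sqrt N.$$
By Cauchy–Schwarz and (a), $|\hat T|\le(S'^2/A^2+k)^{1/2}+o(1/u)$. Thus $|\hat T|>u$ implies
$$S'/A\ge(u^2-k-1)_+^{1/2}\ge u-(k+1)/u,$$
which gives (b). When $k=0$, the event $\mathcal G$ gives $|\hat b|=O(u/\sqrt N)=o(u^{-2})$, and (c) follows. ∎

### Proof of Lemma 6

Let $\tilde{\mathbb E}$ denote expectation under the product law tilted by $e^{uS(x_0)}$. Each marginal density changes by a factor $1+o(1)$. Taylor expansion and Lemma 4(a) give $\mathbb Ee^{uS(x_0)}=e^{u^2/2+o(1)}$ and
$$\tilde{\mathbb E}[S(x)-S(x_0)]=-\tfrac u2\rho(x,x_0)^2+o(1/u),\qquad \tilde{\mathbb E}V(x)^2=1+o(u^{-2}). \tag{8}$$

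For $J\subset I$, put
$$\omega_J=u\sup_U\Big|\sum_J\{a_i(x)-a_i(x_0)\}(\xi_i-\tilde{\mathbb E}\xi_i)\Big|+2u^2\sup_U\Big|\sum_Ja_i(x)^2(\xi_i^2-\tilde{\mathbb E}\xi_i^2)\Big|.$$
In (4), the two suprema have $\nu\le C\eta^2/u$ and $\nu=o(u^{-2})$. Hence $\tilde{\mathbb E}e^{4\omega_J/\eta^2}\le C$.

Split $I$ into two sets, each carrying at least a third of the variance of $S(x_0)$. Then $\omega_I\le2\omega_J$ for at least one of the two sets $J$. For each of them, condition on $(\xi_i)_{i\in J}$ and apply (5) to the sum over the other. For every $t$ and every $s\ge0$, this gives
$$\mathbb P\Big[S(x_0)>u-\frac{t+\omega_I}u,\ \omega_I\ge s\Big]\le C\Psi e^t\sum_J\tilde{\mathbb E}\big[e^{2\omega_J}\mathbb 1(2\omega_J\ge s)\big]\le C\Psi e^{t-s/\eta^2}. \tag{9}$$

Let $0\le t\le u^2$. By (8) and $|V-1|\le|V^2-1|$, the inequality $S(x)>(u-t/u)V(x)$ implies
$$S(x_0)>u-(t+\omega_I+o(1))/u.$$
So (9) with $s=0$ proves the first bound, which is trivial for $t>u^2$. Each of the two listed events similarly forces $\omega_I\ge\eta$ and $S(x_0)>u-(2+\omega_I)/u$. Apply (9) with $s=\eta$. ∎

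### Proof of Theorem A

Fix $\eta\in(0,1]$. Let $\mathcal N$ be a maximal $\eta^2/u$-separated subset of $D$ for $\rho$, and let $m$ be the size of such a set for $\eta=1$. Lemma 1(c) gives $|\mathcal N|\le(C/\eta)^Cm$, and so
$$|\mathcal N|e^{-1/\eta}\le C\eta m. \tag{10}$$

*Step 1: Exceedance counts.* Let $\mathbb A=\{\pm a(x):x\in\mathcal N\}$. Let $S_a=\sum a_i\zeta_i$, where each $\zeta_i$ is either $\xi_i$ or $s_iz_i$. By Lemma 4(a),
$$\log\mathbb Ee^{u(S_a+S_{a'})/2}=u^2/2-u^2\|a-a'\|^2/8+o(1).$$
Use (5) when $\|a-a'\|^2\le3$, and Markov's inequality otherwise. For $t\ge0$,
$$\mathbb P[\min(S_a,S_{a'})>u-t/u]\le C\Psi e^{t-u^2\|a-a'\|^2/16}. \tag{11}$$
Lemma 1(b,c) gives $\sum_{a'}e^{-u^2\|a-a'\|^2/32}\le C_\eta$. Bound each triple probability by the geometric mean of two pair probabilities to obtain
$$\mathbb E\big[\#\{a\in\mathbb A:S_a>u-t/u\}^3\big]\le C_\eta m\Psi e^t. \tag{12}$$

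*Step 2: The Gaussian probability.* Let $\pi(y)=\mathbb P[\max_{\mathcal N}|Z|>y]$. For $\eta=1$, (12) and the second moment inequality give $p_D\ge cm\Psi$.

On a ball of radius $\eta^2/u$, (4) shows that $Z$ has $\mathsf w\le C\eta^2$. Lemma 2(a) therefore gives $p_D\le Cm\Psi$. With $\lambda=\eta^{-2}$ and (10), it also gives
$$\pi(u)\le p_D\le\pi(u-\eta/u)+C\eta m\Psi.$$
By Lemma 2(b), $\pi(y)/\pi(u)=1+O(\eta)$ when $|y-u|\le4\eta/u$. For these $y$,
$$|\pi(y)-p_D|\le C\eta m\Psi. \tag{13}$$

*Step 3: Comparison on the net.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $v\in\mathbb R^{\mathbb A}$, put
$$F_y(v)=\chi\Big(\sum_a\chi\big(u(v_a-y)/\eta\big)\Big).$$
Then $\mathbb 1(\max v>y+\eta/u)\le F_y(v)\le\mathbb 1(\max v>y)$. For $1\le j\le3$, the absolute partial derivatives of order $j$ sum to at most $C_\eta u^j\#\{a:v_a>y\}^3$.

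Replace $\xi_i$ by $s_iz_i$ one index at a time. The first two Taylor terms cancel. To bound a remainder, condition on the variable $\zeta_i$ being exchanged and apply (12) to the remaining sum. This is legitimate because adding an independent copy of $a_i\xi_i$ moves each coordinate by at most $1/u$. The total error is at most
$$C_\eta m\Psi\,\frac{u^3}{N^{3/2}}\sum_i\ \sum_{\zeta_i\in\{\xi_i,\,s_iz_i\}}\mathbb E\big[|\zeta_i|^3e^{Cu|\zeta_i|/\sqrt N}\big]=o(m\Psi).$$
Together with (13), this gives
$$\big|\mathbb P[\max_{\mathcal N}|S|>y]-p_D\big|\le C\eta m\Psi,\qquad |y-u|\le3\eta/u. \tag{14}$$

*Step 4: The statistic.* Recall that $k$ is independent of $\xi$. Lemmas 4, 5(b) and 6 give
$$\mathbb P[\sup_D|\hat T|>u,\ k\ge1]\le o(\Psi)+Cm\Psi\,\mathbb E[e^{2k}\mathbb 1(k\ge1)]=o(m\Psi).$$

On $\mathcal G_0=\mathcal G\cap\{k=0\}$, Lemma 5(c) gives
$$\max_{\mathcal N}\frac{|S|}V>u+\frac\eta u\ \Longrightarrow\ \sup_D|\hat T|>u\ \Longrightarrow\ \sup_D\frac{|S|}V>u-\frac\eta u.$$
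The outer events depend only on $\xi$, and $\mathbb P[k=0]\to1$. By Lemma 6, (10) and (14), the first has probability at least $p_D-C\eta m\Psi$, and the last at most $p_D+C\eta m\Psi$. Letting $n\to\infty$ and then $\eta\to0$ proves the first claim.

*Step 5: Multipliers without large observations.* On $\mathcal G_0$, Lemmas 3 and 5 show that $\hat Z$ has $\mathsf w\le C(u|e\odot\xi|+\eta^2)$ on each ball of radius $\eta^2/u$. The independent terms $\eta^{-4}u^2e_i^2\xi_i^2$ are uniformly $o(1)$, and their means sum to at most $C$. Using $e^s\le1+2s$ on $[0,1]$, for each fixed $A$,
$$\mathbb E\exp(A\eta^{-4}u^2|e\odot\xi|^2)\le e^{CA}. \tag{15}$$

Write $\hat p=\mathbb P^*[\sup_D|\hat Z|>u]$ and $\hat\pi(y)=\mathbb P^*[\max_{\mathcal N}|\hat Z|>y]$. By Lemma 2(a), (10) and (15), on $\mathcal G_0$,
$$\hat\pi(u)\le\hat p\le\hat\pi(u-\eta/u)+R,\qquad\text{where }\ \mathbb E[R\,\mathbb 1_{\mathcal G_0}]\le C\eta m\Psi.$$

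By Lemmas 4(c) and 5(c), with probability tending to one the correlations of $\hat Z$ and $Z$ differ uniformly by $o(u^{-2})$. Every Gaussian vector with an intermediate covariance then satisfies (11) and (12). The Gaussian interpolation formula and the second derivative bound show that the two expectations of $F_y$ differ by $o(m\Psi)$.

By (13), $\hat\pi(u)$ and $\hat\pi(u-\eta/u)$ are thus within $C\eta m\Psi$ of $p_D$, with probability tending to one. They are always at most $C_\eta m\Psi$, by the union bound. Hence $\mathbb E[|\hat p-p_D|\mathbb 1_{\mathcal G_0}]\le C\eta m\Psi$.

*Step 6: Multipliers with large observations.* It remains to show that $\mathbb E[\hat p\,\mathbb 1_{\mathcal G_0^c}]=o(m\Psi)$. By Lemma 4(c), we may work on $\mathcal G\cap\{1\le k\le u^2\}$.

Take one of the $m$ balls of radius $1/u$. Partition it so that, on each piece and for each $i\in O$:

- $a_i(x)\varepsilon_i$ oscillates by at most $u^{-2}$;
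- $K_i(x)\varepsilon_i/N$ oscillates by at most $u^{-3}$.

By Lemma 1(c), the number of pieces needed is at most
$$\Pi=\prod_{i\in O}C(1+|\varepsilon_i|/\kappa)(1+|\varepsilon_i|/\kappa^2).$$

On a piece containing $x'$, both $\Gamma_x$ and $\Gamma_x\hat b(x)$ oscillate by $O(1/u)$. Hence $|\hat b(x)-\hat b(x')|\le C(1+|\hat b(x')|)/u$, and Lemma 5(a) gives $\inf\hat V\ge c(1+|\hat b(x')|)$.

Lemma 3 with $y''=\theta$ now gives $\mathsf w\le C(u|e\odot\xi|+1+k/u)$. Since $k^2/u^2\le k$, Lemma 2(a) bounds the ball's contribution to $\hat p$ by
$$C\Psi\,e^{Cu^2|e\odot\xi|^2}\,\Pi e^{Ck}\,\mathbb 1(k\ge1).$$
Its expectation is $o(\Psi)$, by independence, (15) and Lemma 4(b). ∎

### Proof of Theorem 1

Intersect $\mathcal B$ with a grid of half-open cubes of side $h$, and call the nonempty pieces $\mathcal B_j$. By Assumption 1(ii), their number lies between $h^{-c}$ and $Ch^{-d}$. Two pieces are *neighbors* if their grid indices differ by at most two in every coordinate. Pieces that are not neighbors use disjoint observations.

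Fix $\alpha'\in(0,1)$. A nonzero seminorm of a standard Gaussian vector has a continuous law, so there is a $u$ with $\mathbb P[\sup_{\mathcal B}|Z|>u]=\alpha'$. Put $p_j=p_{\mathcal B_j}$. The pieces split into $3^d$ classes, each consisting of mutually independent pieces. Thus
$$1-\alpha'\le\exp\Big(-3^{-d}\sum_jp_j\Big),$$
and $\alpha'\le\sum p_j\le C$. By (4) and Gaussian concentration, $\bar\Phi(u)\le p_j\le Ce^{-cu^2}$. It follows that $u\asymp\sqrt\ell$ and $\sum p_j^2\to0$.

Let $E_j$ be the event that $|Z|$ exceeds $u$ on $\mathcal B_j$. Let $F_j$ be $E_j$ minus the events $E_{j'}$ of its neighbors with $j'<j$. Then $\bigcup F_j=\bigcup E_j$. Distinct neighbors have disjoint $F_j$, and otherwise $\mathbb P[F_j\cap F_{j'}]\le p_jp_{j'}$. Each $F_j$ is jointly independent of all but boundedly many of the others.

Theorem 1 of Arratia, Goldstein and Gordon (1989) bounds the Poisson approximation error by $\sum\mathbb P[F_j]\mathbb P[F_{j'}]+\sum_{j\ne j'}\mathbb P[F_j\cap F_{j'}]$, with both sums over dependent pairs. Therefore
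$$\Big|\mathbb P\Big[\bigcap_jE_j^c\Big]-\exp\Big(-\sum_j\mathbb P[F_j]\Big)\Big|\le C\sum_j\mathbb P[E_j]^2. \tag{16}$$
The same inequality holds for $\hat T$ under $\mathbb P$, and for $\hat Z$ under $\mathbb P^*$.

Each $\mathbb P[F_j]$ is a difference of exceedance probabilities for two subsets of one window. By Theorem A, the three sums in the exponent of (16) differ by $o_{\mathbb P}(1)$. The three error terms also vanish. For $\hat Z$, use $\sum\hat p_j^2\le2\sum p_j^2+2\sum|\hat p_j-p_j|$. We conclude that
$$\mathbb P[\sup_{\mathcal B}|\hat T|>u]\to\alpha',\qquad \mathbb P^*[\sup_{\mathcal B}|\hat Z|>u]\to\alpha'\ \text{ in probability}.$$

Apply this with $\alpha'=\alpha\pm\epsilon$. With probability tending to one, $\hat q$ lies between the two resulting levels. The coverage given the scores is therefore within $\epsilon+o(1)$ of $1-\alpha$, uniformly on $\mathcal E_n$. Let $\epsilon\to0$. ∎

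### Proof of Theorem 2

Suppose (ii) holds. If $g(s)/(1+s)$ is nondecreasing, third moments are bounded and $\Delta_n\le C\ell/\kappa$. If it is nonincreasing, then
$$\min\{s/\kappa,s^3/\kappa^3\}\le\frac{2s^2g(s)}{\kappa^2g(\kappa)},$$
so $\Delta_n\le2M\ell/g(\kappa)$. Theorem 1 applies to every sequence in $\mathcal P(g,M)$, which proves (i).

Suppose (ii) fails. Along a subsequence, one of the following holds:

- (A) $\kappa=O(\ell)$;
- (B) $\kappa/\ell\to\infty$ and $g(\kappa)=O(\ell)$;
- (C) $\kappa/\ell\to\infty$ and $Nh^{2p+2}\ell\ge c$.

We construct outcomes $Y_i=\xi_i+\theta_i$ depending on a large constant $B$. Given the scores, the $\xi_i$ are independent, centered, of variance one, bounded by $B+1$, and independent of $\theta$. Take $s_i=1$ and $y=Y$, and define $S,V,\mathcal G$ as before. Constants $c,C$ do not depend on $B$, while $C_B$ may.

*Step 1: A deterministic net.* Define $\gamma_\circ$ and $\rho_\circ$ by replacing sample averages with expectations in $\gamma$ and $\rho$. On $\mathcal E_n$, we have $|\gamma-\gamma_\circ|+|\rho^2-\rho_\circ^2|\le C_1/\kappa$ for some $C_1\ge2$. Put
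$$r^2=1/\ell+2C_1/\kappa,\qquad t_n=\ell r^2,$$
so that $1\le t_n=o(\ell)$.

Let $\mathcal N$ be a maximal $r$-separated subset of $\mathcal B$ for $\rho_\circ$. For $\rho$, it is $r/2$-separated and its balls of radius $2r$ cover $\mathcal B$. Each such ball lies in a window. Lemma 1(c) and Assumption 1(ii) give $\log|\mathcal N|\asymp\ell$.

Fix a small $\eta$, independent of $B$, with $1/\eta$ an integer. Tile $\mathbb R^d$ by cubes of side $\eta h$, and group cubes whose centers differ by elements of $5h\mathbb Z^d$. Some group contains at least $(\eta/5)^d|\mathcal N|$ points of $\mathcal N$. Let $\mathcal N_j$ be the nonempty intersections of $\mathcal N$ with its cubes, and pick $x_j\in\mathcal N_j$. Different sets $\mathcal N_j$ use disjoint observations.

*Step 2: The outcomes.* Write $\mathrm{sk}(x)=\sum_ia_i(x)^3\mathbb E\xi_i^3$.

In case (A), let $Y_i(0)=Y_i(1)=\xi_i=-\mathsf s(X_i)\xi_i'$. Here $\xi_i'$ is a standardized two-point variable with third moment $B$. Within sup-distance $2h$ of $x_j$, let $\mathsf s(X_i)\in\{\pm1\}$ be the sign of $\phi_i^\top\gamma_\circ(x_j)$. Elsewhere let $\mathsf s=1$.

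If this sign disagrees with that of $a_i(x_j)$, then $a_i(x_j)=o(N^{-1/2})$. Also $\sum|a_i|^3\ge|I|^{-1/2}$. Hence $\mathrm{sk}(x_j)\le-cB/\sqrt N$. By Lemma 1(b), $\mathrm{sk}$ varies by at most $CB\sqrt{\eta/N}$ on $\mathcal N_j$. For small $\eta$, therefore, $\mathrm{sk}\le-cB/\sqrt N$ on $\mathcal N_j$.

In case (B), let $\xi_i$ be random signs, and put
$$Y_i(0)=\xi_i,\qquad Y_i(1)=\xi_i+B\kappa(1/N-D_i),$$
where the $D_i$ are independent Bernoulli$(1/N)$. In this case $g(s)/(1+s)$ must be nonincreasing. The required moment is thus at most $C+C_B\kappa^2g(\kappa)/N\le C_B$. With probability at least $c$, all $D_i$ in the window centered at $x_j$ vanish. On that event $\theta$ does not affect the residuals, and $(\hat\tau-\tau)/\sigma\ge S+cB/\sqrt\ell$ on $\mathcal N_j$.

In case (C), let $\xi_i$ be random signs and $Y_i(t)=\mu_t(X_i)+\xi_i$, with
$$\mu_0=0,\qquad \mu_1(z)=-Bh^{p+1}\sum_j\varphi\big((z-x_j)/(\eta h)\big).$$
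Here $\varphi$ is smooth, takes values in $[0,1]$, equals one on $[-1,1]^d$, and vanishes outside $[-2,2]^d$. On $\mathcal N_j$ we have $\tau=-Bh^{p+1}$, whereas $|\sum w_i\theta_i|\le C(\eta^d+1/\kappa)Bh^{p+1}$. For small $\eta$, again $(\hat\tau-\tau)/\sigma\ge S+cB/\sqrt\ell$. The effect of $\theta$ on the residuals is $o(1/\ell)$.

Each construction belongs to $\mathcal P(g,M)$ for some $M=M(B)$.

*Step 3: The critical value.* Since $\xi$ is bounded, (4) makes $\mathbb P[\mathcal G^c]$ smaller than any prescribed power of $h$, for $C_0$ large. In case (B), the count $\sum_ID_i$ has bounded exponential moments of every fixed order. Its maximum over windows is therefore $o_{\mathbb P}(\ell)$.

Consequently, with probability tending to one, $N^{-1}\sum_I\theta_i^2=o(1)$ and $N^{-1}\sum_I|\theta_i|=o(r)$ in all windows. It follows that $|\hat b|\le r$ and $\hat V\ge1/2$ everywhere, on an event $\mathcal H$ with $\mathbb P[\mathcal H]\to1$.

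On $\mathcal H$, Lemma 3 gives $\mathsf w\le Cu(|e\odot Y|+r)$ on each ball of radius $2r$. As in (15),
$$\mathbb Ee^{C\ell|e\odot\xi|^2}\le e^{C't_n}.$$
The corresponding expectation for $\theta$ tends to one, because the terms $\ell e_i^2\theta_i^2$ are bounded by $C_B$ and their means sum to $o(1)$. By Lemma 2(a), whenever $1\le u^2/\log|\mathcal N|\le3$,
$$\mathbb E\big[\mathbb 1_{\mathcal H}\,\mathbb P^*[\sup_{\mathcal B}|\hat Z|>u]\big]\le|\mathcal N|\Psi e^{C_2t_n},$$
with $C_2$ independent of $B$. Choose $u$ to make the right side equal to $\alpha\varrho/2$. Then $u^2\sim2\log|\mathcal N|$, and Markov's inequality gives
$$\mathbb P[\hat q>u]\le\varrho/2+o(1). \tag{17}$$

*Step 4: Self-normalized exceedances.* For $y\sim u$, put
$$R_x=S(x)-\tfrac y2\{V(x)^2-1\},\qquad \Lambda_x(t)=\log\mathbb Ee^{tR_x},\qquad q_x=y^{-1}e^{\Lambda_x(y)-y^2}.$$
Since $1+V^2\ge2V$, the inequality $R_x>y$ implies $S(x)>yV(x)$. The expansion $e^{s-s^2/2}=1+s-s^3/3+O(s^4)$ gives
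$$\Lambda_x(y)\ge y^2/2-y^3\,\mathrm{sk}(x)/3-C_By^4/N.$$

The summands of $R_x$ are $a_i(x)\{\xi_i+O(C_B/\kappa)\}$. Tilts of order $y$ change their densities by factors $1+O(C_B/\kappa)$. Hence $\Lambda_x''=1+O(C_B/\kappa)$ on $[0,2y]$, and $\Lambda_x'(t)=y$ at some $t=y\{1+O(C_B/\kappa)\}$. Under that tilt, Berry–Esseen gives $(y,y+1/y]$ mass at least $c/y$. Therefore
$$\mathbb P[R_x>y]\ge cy^{-1}e^{\Lambda_x(t)-ty}\ge cq_xe^{-C_By^4/N}.$$

Under every tilt by $e^{y\{sR_x+(1-s)R_{x'}\}}$, $s\in[0,1]$, the variance of $R_x-R_{x'}$ is at least $\rho(x,x')^2/2$. Strong convexity in $s$ of the log moment generating function, together with (5), gives
$$\mathbb P[R_x>y,\ R_{x'}>y]\le C\sqrt{q_xq_{x'}}\,e^{-y^2\rho(x,x')^2/16}.$$
By Lemma 1(c), these bounds sum over $x,x'\in\mathcal N_j$ to at most $C\sum q_x$. The second moment inequality yields
$$\mathbb P[S>yV\text{ somewhere on }\mathcal N_j]\ge\frac cy\sum_{x\in\mathcal N_j}\exp\Big(-\frac{y^2}2-\frac{y^3\,\mathrm{sk}(x)}3-\frac{C_By^4}N\Big). \tag{18}$$

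*Step 5: Conclusion.* Work on $\mathcal G$, and in case (B) also on the independent event that the local $D_i$ vanish. Expanding the squared residuals gives
$$\hat V\le V(1+C_Bu^2/N+u^{-2}),\qquad V\le2.$$
By Step 2, $(\hat\tau-\tau)/\sigma\ge S+B'/u$ on $\mathcal N_j$, where $B'=0$ in case (A) and $B'=cB$ otherwise. Thus $S>yV$ implies $\hat T>u$ when
$$y=u-(B'/2-1)/u+C_Bu^3/N.$$

Insert this $y$ in (18). In case (A), $u^3/\sqrt N\asymp t_n$ and $u^4/N=o(t_n)$. In the other cases, $\mathrm{sk}=0$, $t_n\to1$ and $u^4/N\to0$. Since $\mathbb P[\mathcal G^c]=o(\Psi)$, all three cases give
$$\mathbb P[\max_{\mathcal N_j}\hat T>u]\ge c|\mathcal N_j|\Psi e^{cBt_n}.$$
By independence across $j$ and the choice of $u$,
$$\mathbb P[\sup_{\mathcal B}|\hat T|\le u]\le\exp\big(-c\alpha\varrho\,e^{(cB-C_2)t_n}\big).$$
This is at most $\varrho/2$ for large $B$. With (17), coverage is at most $\varrho+o(1)$ along the subsequence. Taking $\varrho<1-\alpha$ shows that (i) fails. ∎

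**Remark (A Fixed Binary Example).** Take $d=2$, $p=1$, a uniform score, an axis-parallel square treatment region inside $\mathcal X$, and the product triangular kernel. Let $Y_i(0)$ and $Y_i(1)$ be independent of the score and Bernoulli with means $\pi$ and $1-\pi$.

Away from the corners, the equivalent kernel in the normal direction is proportional to $(1-s)(1-2s)$, and
$$\int_0^1(1-s)^3(1-2s)^3ds=\tfrac{13}{140}>0.$$
Center and standardize the outcomes, and add the averages involving $K_i(x)^3$ to $\mathcal E_n$. Then $\mathrm{sk}\le-cB/\sqrt N$ at all but $o(|\mathcal N|)$ net points, with $B=(1-2\pi)/\sqrt{\pi(1-\pi)}$. Case (A) therefore applies to this fixed distribution once $\pi$ is small.
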